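\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bS}{\tilde{\sigma}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ds}{\,\mathrm{d}s}

\begin{document}
\title{Stability of Single-Cell Uplink Random Access Networks: A Proof by Level Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of AlAmmouri, Andrews, and Baccelli for a single-cell uplink. Users arrive as a space-time Poisson process of intensity $\lambda$ in a compact cell $\D$, each with an independent exponential file of mean $1/\mu$, and share a bandwidth $B$ while treating interference as noise. The path loss is bounded above and away from zero, and the noise power is positive. The theorem says that the network is ergodic if $\lambda<B\mu/(\ln(2)|\D|)$ and transient if $\lambda>B\mu/(\ln(2)|\D|)$. We observe that the total departure rate tends to $B\mu/\ln(2)$ as the number of users grows, uniformly in their locations. Counting the jumps between $n$ and $n+1$ users then compares the mean times spent at adjacent levels, and both regimes are decided by the ratio test. No discretization, coupling, or drift criterion is needed. The same argument covers the Shannon rate and its linearization, and gives convergence in total variation in the stable regime.
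\end{abstract}

\section{Introduction}
In a random access uplink, devices transmit as soon as they have data, and each transmission slows down all the others. The first question about such a network is how much traffic it can carry before its backlog grows without bound. AlAmmouri, Andrews, and Baccelli \cite{AAB} answered it for a single cell in which each user adapts its rate to its signal to interference plus noise ratio (SINR). Their critical arrival rate does not involve the path loss, although their proof tracks the users in every piece of an increasingly fine partition of the cell. This paper shows that it is enough to track the total number of users. The main tool is the balance of level crossings, which is familiar from queuing theory.

\subsection{History and Motivation: Random Access without Geometry}
When users are interchangeable, stability is often decided by the throughput of a very crowded channel. Ghez, Verd\'u, and Schwartz \cite{GVS} showed that slotted Aloha with multipacket reception is ergodic if the arrival rate is below the limit, as $n\to\infty$, of the mean number of packets decoded out of $n$. Telatar and Gallager \cite{TG} modeled a Gaussian multiple-access channel with equal received powers as a processor-sharing queue, whose total service rate depends only on the number of users. Uniform limits of service rates also drive the stability results of Borst, Jonckheere, and Leskel\"a \cite{BJL} for finitely many coupled queues. Our aim is to apply this principle to a cell with a continuum of received powers, where the number of users is in general not a Markov process.

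\subsection{Related Work: Spatial Birth-Death Networks}
Sankararaman and Baccelli \cite{SB} proved stability of an ad hoc network with adaptive rates by discretizing space and comparing with a chain on a countable set. Popineau and Baccelli \cite{PB} used this method for several classes of users. The proof in \cite{AAB}, which is the only one we know for the uplink theorem, is of the same kind. It couples the network with two multidimensional chains built on a partition of the cell. Foster's criterion is applied to the jump chain of the first, and a transience criterion to that of the second. Continuity of the path loss closes the gap as the partition is refined. An irreducibility argument is used to return to the original process, and a further argument handles the Shannon rate.

The closest general result is due to Preston \cite[Prop.~5.1, Thm.~7.1]{Preston}; see \cite[Sec.~4.1]{vL} for a statement. He obtains ergodicity of a spatial birth-death process by coupling it with a chain on the integers, whose rates are the extreme total rates over configurations of each size. We take from him the idea of using these extremes. His approach was set aside in \cite{AAB} because of the form of the death rates, but Lemma~\ref{Lm:Rate} below shows that his conditions hold throughout the stable regime. We do not invoke his theorem, since counting crossings avoids his coupling and also proves transience.

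\subsection{Summary of Contributions}
We prove \cite[Theorem~1]{AAB} and its version for the Shannon rate \cite[Theorem~6]{AAB} together, under the assumptions of that paper and without continuity of the path loss. As in \cite{AAB}, the critical arrival rate itself is not treated.

The only computation involving the wireless model is a two-sided bound on the total departure rate. It turns the crossing balance into two inequalities between the mean times spent with $n$ and with $n+1$ users. Iterating the first shows that a subcritical cell empties in finite mean time. Iterating the second shows that a supercritical cell spends finite mean time at each level. The step from emptying to ergodicity is classical regeneration theory \cite{Smith,Asmussen}, and we include its proof. Hence, no ergodicity or transience criterion is quoted. The threshold is due to \cite{AAB} and the tools are standard; our contribution is the reduction of one to the other.

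Section~\ref{Sec:Model} recalls the model, and Section~\ref{Sec:Method} derives the crossing balance. Section~\ref{Sec:Stab} states the theorem and proves it, with the two regimes worked out in the appendices. Section~\ref{Sec:Disc} discusses a by-product and the limits of the method.

\section{System Model}\label{Sec:Model}
We use the model of \cite{AAB}. One base station serves a compact set $\D\subset\mathbb{R}^2$ of area $|\D|>0$. Users arrive as a homogeneous Poisson process on $\D\times\mathbb{R}_+$ of intensity $\lambda>0$. Each brings an independent exponential file of mean $1/\mu$ and departs when it has been sent. A \emph{configuration} $\phi$ is a finite counting measure on $\D$. We write $|\phi|$ for its number of users and $\emptyset$ for the empty configuration. The configuration at time $t$ is $\Phi_t$, and $N_t=|\Phi_t|$.

The path loss $L$ is measurable, with $0<L_{\min}\le L(x)\le L_{\max}<\infty$ on $\D$. Under fractional power control with parameter $l\in[0,1]$, the normalized power received from $x$ is $w(x)=L(x)^{1-l}$. Hence, there are constants such that
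\begin{equation}
0<w_{\min}\le w(x)\le w_{\max}<\infty,\qquad x\in\D.
\end{equation}
With normalized noise power\footnote{Positive noise is implicit in \cite{AAB}: without it, a lone user would have an infinite rate.} $\bS>0$ and total received power $S=\sum_{y\in\phi}w(y)$, the SINR of a user $x\in\phi$ is
\begin{equation}
u_x=\frac{w(x)}{S-w(x)+\bS}.
\end{equation}
The rate function is either the low SINR rate or the Shannon rate over the bandwidth $B$:
\begin{equation}\label{Eq:Rates}
R(x,\phi)=\frac{B}{\ln(2)}\,u_x\qquad\text{or}\qquad R(x,\phi)=\frac{B}{\ln(2)}\ln(1+u_x).
\end{equation}

\begin{definition}\label{Def:Erg}
(Ergodicity) The network is ergodic if it has a unique stationary distribution $\pi$ and, for every initial distribution, the law of $\Phi_t$ converges to $\pi$ in total variation and $\frac1t\int_0^t f(\Phi_s)\ds\to\pi(f)$ almost surely for each bounded measurable $f$.
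\end{definition}

\begin{definition}\label{Def:Tr}
(Transience) The network is transient if, for each $n$, the mean total time spent with $n$ users is bounded uniformly in the initial configuration, and $N_t\to\infty$ almost surely from every initial configuration.
\end{definition}

Ergodicity implies stability in the sense of \cite[Definition~1]{AAB}, which asks only for a weak limit of $N_t$ that is the same for all initial conditions. Transience excludes both such a limit and a stationary distribution. Table~\ref{Tb:Not} collects the symbols used in the proof.

\begin{table}[t]
\centering
\caption{Notation.}\label{Tb:Not}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$a=\lambda|\D|$ & Total arrival rate.\\ \hline
$d(\phi)$ & Total departure rate in configuration $\phi$.\\ \hline
$d_n^-,\ d_n^+$ & Lower and upper bounds on $d(\phi)$ for $|\phi|=n$.\\ \hline
$c=B\mu/\ln(2)$ & Common limit of $d_n^-$ and $d_n^+$.\\ \hline
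$G_n$ & Mean time spent with $n$ users up to a stopping time $\theta$.\\ \hline
$\tau$ & Time of the first departure that leaves the cell empty.\\ \hline
$\Prb_\phi,\ \E_\phi$ & Probability and expectation from $\phi$ (likewise from a distribution).\\ \hline
\end{tabular}
\end{table}

\section{Methodology of Analysis}\label{Sec:Method}
The process $\Phi_t$ is a Markov jump process. Users are added at total rate $a=\lambda|\D|$, and each $x\in\phi$ is removed at rate $\mu R(x,\phi)$. Hence, the total departure rate is
\begin{equation}
d(\phi)=\mu\sum_{x\in\phi}R(x,\phi).
\end{equation}
The deterministic Lemma~\ref{Lm:Rate} below shows that $a+d(\phi)$ is bounded by a constant $q$. We use only three basic properties of jump processes with bounded rates. First, they are strong Markov. Second, they can be realized as a discrete-time chain that steps at the points of an independent Poisson process of rate $q$ (uniformization). Third, the mean number of jumps of a given type up to a bounded stopping time equals the mean integral of their rate (Dynkin's formula).

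Fix an initial configuration $\phi$ and a bounded stopping time $\theta$, and let
\begin{equation}
G_n=\E_\phi\int_0^\theta\ind\{N_s=n\}\ds,\qquad n\ge0.
\end{equation}
Since $N_t$ moves by unit steps, its jumps $n\to n+1$ and $n+1\to n$ alternate. On $(0,\theta]$, the number of the former minus the number of the latter is $\ind\{N_\theta>n\}-\ind\{|\phi|>n\}$. Taking means gives the crossing balance
\begin{equation}\label{Eq:Cross}
aG_n-\E_\phi\int_0^\theta d(\Phi_s)\ind\{N_s=n+1\}\ds=\Prb_\phi(N_\theta>n)-\ind\{|\phi|>n\}.
\end{equation}
This is the finite-time form of the usual balance of flux across a cut \cite[Ch.~1]{Kelly}. It does not presuppose a stationary regime, and it does not require $N_t$ to be Markov.

\section{Stability Conditions}\label{Sec:Stab}
We now state the main result.

\begin{theorem}\label{Th:Main}
Consider the model of Section~\ref{Sec:Model} with either rate function in \eqref{Eq:Rates}, and let
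\begin{equation}
\lambda_c=\frac{B\mu}{\ln(2)|\D|}.
\end{equation}
The network is ergodic if $\lambda<\lambda_c$, and transient if $\lambda>\lambda_c$.
\end{theorem}

Put $c=B\mu/\ln(2)$, so that $\lambda/\lambda_c=a/c$. The reason for the threshold is that a crowded cell loses users at a rate close to $c$, wherever they are located.

\begin{lemma}\label{Lm:Rate}
For either rate function and every configuration with $|\phi|=n\ge1$,
\begin{equation}\label{Eq:Bounds}
d_n^-:=\frac{c\,nw_{\min}}{nw_{\min}+\bS}\ \le\ d(\phi)\ \le\ c\left(1+\frac{w_{\max}}{(n-1)w_{\min}+\bS}\right)=:d_n^+.
\end{equation}
In particular, $d(\phi)\le d_1^+$, and both bounds are positive and tend to $c$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $v_x=u_x/(1+u_x)=w(x)/(S+\bS)$ be the share of user $x$ in the total power, noise included. Since $v_x\le\ln(1+u_x)\le u_x=(1+u_x)v_x$, both rate functions satisfy
\[
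c\,v_x\le\mu R(x,\phi)\le c\,(1+u_x)v_x\le d_n^+v_x.
\]
Now sum over $x\in\phi$. The sum of the shares is $S/(S+\bS)$, which lies between $d_n^-/c$ and $1$.
\end{proof}

The fact that the shares $u_x/(1+u_x)$ sum to less than one is well known from uplink power control; see, e.g., \cite{SKH}.

The right side of \eqref{Eq:Cross} lies between $-\ind\{|\phi|>n\}$ and $1$. Hence, Lemma~\ref{Lm:Rate} gives, for all $n\ge0$,
\begin{align}
d_{n+1}^-G_{n+1}&\le aG_n+\ind\{|\phi|>n\},\label{Eq:Up}\\
aG_n&\le d_{n+1}^+G_{n+1}+1.\label{Eq:Down}
\end{align}
The locations of the users play no further role. The first inequality settles the stable regime.

\begin{theorem}\label{Th:Stable}
If $\lambda<\lambda_c$, the time $\tau$ of the first departure that leaves the cell empty has finite mean from every initial configuration, and the network is ergodic.
\end{theorem}
\begin{proof}
Up to time $\tau$ we have $G_0\le1/a$, and \eqref{Eq:Up} then bounds $G_n$ by a summable sequence. The network starts afresh each time it empties, which yields ergodicity. Appendix~\ref{App:Stable} gives the details.
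\end{proof}

The second inequality settles the unstable regime.

\begin{theorem}\label{Th:Unstable}
If $\lambda>\lambda_c$, the network is transient.
\end{theorem}
\begin{proof}
Iterating \eqref{Eq:Down} bounds $G_n$ by a convergent series that depends neither on the time horizon nor on the initial configuration. Appendix~\ref{App:Unstable} gives the details.
\end{proof}

Theorems~\ref{Th:Stable} and~\ref{Th:Unstable} together prove Theorem~\ref{Th:Main}.

\section{Discussion and Future Work}\label{Sec:Disc}
\subsection{Discussion}
Lemma~\ref{Lm:Rate} explains why the path loss and the power control are absent from $\lambda_c$. In a crowded cell, they decide which user leaves next, but they have almost no effect on how soon somebody leaves.

The proof also bounds the stationary mean number of users $\bar N$ when $\lambda<\lambda_c$. Let $\pi_n$ be the stationary probability of $n$ users, and let $\kappa=\bS/w_{\min}$. Take $\phi=\emptyset$ and $\theta=\min(\tau,t)$ in \eqref{Eq:Up}, and let $t\to\infty$. By \eqref{Eq:Pi} below, $G_n\to\pi_n\E_\emptyset[\tau]$, so that
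\[
c\,(n+1)\pi_{n+1}\le a\,(n+1+\kappa)\pi_n.
\]
Hence, $\pi_n$ decays at least geometrically and $\bar N$ is finite. Summing over $n$ gives
\begin{equation}
\bar N\le\left(1+\frac{\bS}{w_{\min}}\right)\frac{\lambda}{\lambda_c-\lambda}.
\end{equation}

\subsection{Future Work}
At $\lambda=\lambda_c$ the ratio test is inconclusive, and a classification would have to use the terms of order $1/n$ in the departure rate. Lemma~\ref{Lm:Rate} also depends on there being one receiver, so that all shares have the same denominator. Our argument therefore does not cover several cells or the ad hoc networks of \cite{SB,PB}.

\appendices
\section{Proof of Theorem~\ref{Th:Stable}}\label{App:Stable}
\subsection{The Cell Empties in Finite Mean Time}
Fix $\phi$ and take $\theta=\min(\tau,t)$. Before $\tau$, the cell can be empty only while waiting for the first arrival, so $G_0\le1/a$. By \eqref{Eq:Up} and induction, $G_n\le b_n$, where
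\[
b_0=\frac1a,\qquad b_{n+1}=\frac{a\,b_n+\ind\{|\phi|>n\}}{d_{n+1}^-}.
\]
The $b_n$ do not depend on $t$, and $b_{n+1}/b_n\to a/c<1$. Hence,
\[
\E_\phi[\min(\tau,t)]=\sum_{n\ge0}G_n\le\sum_{n\ge0}b_n<\infty.
\]
Letting $t\to\infty$ gives $\E_\phi[\tau]<\infty$ for every $\phi$, including $\emptyset$. In particular, $\tau<\infty$ almost surely under every initial distribution.

\subsection{From Emptying to Ergodicity}
This step is textbook material \cite[Chs.~VI--VII]{Asmussen}, and we prove it only to keep the paper self-contained. Let $f$ be measurable with $0\le f\le1$.

\emph{Existence.} Define a probability measure by
\begin{equation}\label{Eq:Pi}
\pi(f)=\frac{1}{\E_\emptyset[\tau]}\,\E_\emptyset\int_0^\tau f(\Phi_s)\ds.
\end{equation}
The event $\{s<\tau\}$ is determined at time $s$, so the Markov property gives
\[
\E_\emptyset[\tau]\,\E_\pi[f(\Phi_t)]=\E_\emptyset\int_0^\tau f(\Phi_{s+t})\ds
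=\E_\emptyset\left(\int_0^\tau+\int_\tau^{\tau+t}-\int_0^t\right)f(\Phi_s)\ds.
\]
The last two integrals have the same mean because $\Phi_\tau=\emptyset$. Hence, $\pi$ is stationary.

\emph{Convergence and uniqueness.} Let $g(t)=\E_\emptyset[f(\Phi_t)]$. By uniformization, $g(t)=\sum_k g_kp_k(t)$ with constants $g_k\in[0,1]$ and $p_k(t)=e^{-qt}(qt)^k/k!$. Since $p_k'(t)=(k-qt)p_k(t)/t$ and this Poisson law has variance $qt$, the Cauchy--Schwarz inequality gives $|g'(t)|\le\sqrt{q/t}$.

Let $\nu$ be any initial distribution, and let $0<T<t$. On $\{\tau\le T\}$, the conditional mean of $f(\Phi_t)$ given the past at time $\tau$ is $g(t-\tau)$. Therefore,
\[
\bigl|\E_\nu[f(\Phi_t)]-g(t)\bigr|\le\Prb_\nu(\tau>T)+T\sqrt{\frac{q}{t-T}}.
\]
With $T=t^{1/4}$, the right side tends to zero as $t\to\infty$, and it does not depend on $f$. Applying this to both $\nu$ and $\pi$ gives $\sup_f|\E_\nu[f(\Phi_t)]-\pi(f)|\to0$. This is convergence in total variation, and it forces any stationary $\nu$ to equal $\pi$.

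\emph{Time averages.} After $\tau$, the successive emptying times $\tau=\tau_0<\tau_1<\cdots$ cut the path into independent copies of the cycle in \eqref{Eq:Pi}. By the strong law of large numbers, $\tau_k/k\to\E_\emptyset[\tau]$ and $\frac1k\int_0^{\tau_k}f(\Phi_s)\ds\to\E_\emptyset[\tau]\,\pi(f)$ almost surely. The integral is nondecreasing in its upper limit and $\tau_{k+1}/\tau_k\to1$, so $\frac1t\int_0^tf(\Phi_s)\ds\to\pi(f)$. Linearity extends this to all bounded measurable $f$.\qed

\section{Proof of Theorem~\ref{Th:Unstable}}\label{App:Unstable}
Fix $\phi$ and $n$, and take $\theta=t$. Let $r_0=1$ and $r_j=d_{n+1}^+\cdots d_{n+j}^+/a^j$. Since $r_{j+1}/r_j\to c/a<1$, the series $\sum_jr_j$ converges. Applying \eqref{Eq:Down} $k$ times gives
\[
G_n\le\frac1a\sum_{j=0}^{k-1}r_j+r_kG_{n+k}.
\]
The last term vanishes as $k\to\infty$, because $G_{n+k}\le t$. Letting $t\to\infty$ afterwards, we get
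\[
\E_\phi\int_0^\infty\ind\{N_s=n\}\ds\le\frac1a\sum_{j\ge0}r_j<\infty,
\]
and this bound does not depend on $\phi$.

The mean number of arrivals that find exactly $n$ users is $a$ times the left side, so it is finite. Hence, almost surely, each value is found by only finitely many arrivals, and the number of users found by successive arrivals tends to infinity. At any time $t$, $N_t$ is at least the number found by the next arrival. Therefore $N_t\to\infty$ almost surely.\qed

\end{document}
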